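# On Doubly Robust and Efficient Inference for Surrogate Markers in Real World Data Settings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Real world data (RWD) offer many opportunities to validate a surrogate marker, but treatment is confounded and the models used for adjustment may be wrong. We study the proportion of treatment effect (PTE) explained by an optimally transformed surrogate. Han, Wang and Cai (2021) showed that a weighted estimator is asymptotically normal under a correct propensity score model, and that an augmented estimator is consistent when either this model or an outcome model is correct. We construct an estimator that is asymptotically normal when either model is correct, including their semi-nonparametric outcome model, and efficient when both are. It combines one order-based statistic across three artificial trials. Its error from confounding adjustment is bounded by the product of the two fitting errors, although the PTE is nonlinear. Consistency needs no smoothness, and normality needs only a variation condition that allows atoms and jumps. We show that this condition is sharp for uniformly efficient estimation and find the exact minimax rate.

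**Keywords:** Double robustness; Minimax rate; Proportion of treatment effect explained; Real world data; Semiparametric efficiency; Surrogate marker.

## 1. Introduction

A clinical outcome may take years to observe, while a marker of it may be available within weeks. Registries, health records and pooled trials often record both, and so can show whether the marker reflects the effect of treatment. Treatment in these sources is not randomized. A useful analysis must therefore give an interval that survives some misspecification of the adjustment for confounding.

Following Prentice (1989), several measures of the PTE were developed for trials (Freedman et al., 1992; Wang & Taylor, 2002; Parast et al., 2016). Wang et al. (2020) defined it through an optimal transformation of the surrogate, and Han et al. (2021) carried this definition to RWD. Under smoothness conditions, they proved asymptotic normality of an inverse probability weighted (IPW) kernel estimator when the propensity score (PS) model is correct. For their doubly robust (DR) estimator they proved consistency when either the PS model or the outcome regression (OR) models are correct. They gave no limit distribution or efficiency bound for it. Agniel et al. (2020) obtained asymptotic normality for a different PTE when all nuisance functions are estimated consistently and fast enough.

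The difficulty is that the PTE is nonlinear in the counterfactual distributions. A one-step correction of such a functional leaves a remainder that is quadratic in the error of the fitted distributions, as for the divergences studied by Kennedy et al. (2023). That remainder need not vanish when the PS is correct.

In this paper we apply the augmentation to a whole statistic. We compute it on weighted observations, subtract its value on weighted imputations, and add its value on unweighted imputations. If either model is correct, two of the three terms cancel in expectation. This holds even when a misspecified model produces an arbitrarily rough distribution. We obtain DR consistency without smoothness (Theorem 1), DR asymptotic normality and efficiency (Theorem 2), and matching lower bounds (Theorems 3 and 4).

Several ingredients are borrowed. For a linear functional, our combination is the augmented estimator of Robins et al. (1994), and a related add-and-subtract correction appears in Chen & Chen (2000). Differences of neighbors go back to Rice (1984) and underlie the coefficient of Chatterjee (2021), whose efficient estimation is studied by Dette & Han (2026) and Ngou et al. (2026). Undersmoothed estimation of expected conditional covariances is studied by Newey & Robins (2018) and McClean et al. (2024). These works sample directly from the distribution of interest, which confounding prevents here. We also use the fact that averaging over subsamples damps higher-order terms (Buja & Stuetzle, 2006). Our lower bounds adapt the mixtures of Robins et al. (2009), the moment matching of Wu & Yang (2016) and Zeng et al. (2024), and the structure-agnostic formulation of Balakrishnan et al. (2023) and Jin & Syrgkanis (2024).

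## 2. Methods

### 2.1 Setting and notations

We observe $n$ independent copies of $D=(Y,S,A,X)$, consisting of the outcome, a real surrogate, a binary treatment and baseline covariates. The potential outcomes satisfy $(Y,S)=(Y^{(A)},S^{(A)})$ and $(Y^{(a)},S^{(a)})\perp A\mid X$. For constants $0<\epsilon<1/2$ and $B\ge1$, we assume throughout that
$$\pi_a(x)=P(A=a\mid X=x)\in[\epsilon,1-\epsilon],\qquad E(Y^2\mid A,S,X)\le B^2,\qquad \Delta=E(Y^{(1)}-Y^{(0)})\neq0. \tag{1}$$
The distribution of $S$ is arbitrary, and its supports in the two arms may differ.

Let $f_a(s\mid x)$ be the conditional density of $S$, let $\mu_a(s,x)=E(Y\mid A=a,S=s,X=x)$, and write $K=(f,\mu)$. An OR fit $\hat K=(\hat f,\hat\mu)$ consists of conditional probability densities and mean functions with $|\hat\mu|\le B$. A PS fit $\hat\pi$ takes values in $[\epsilon,1-\epsilon]$. We measure their errors by the $L^2(P_X)$ norm $\|\hat\pi-\pi\|$ and by $\delta(\hat K,K)$, where
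$$\delta^2(K',K)=\sum_{a=0}^1E_X\int\frac{(f'_a-f_a)^2+(\mu_a'f'_a-\mu_af_a)^2}{f'_a+f_a}\,ds .$$
Here $ds$ is any dominating measure. Both errors are bounded, and $\delta\to0$ whenever $\hat f$ and $\hat\mu\hat f$ converge in $L^1$.

### 2.2 Target parameter and its regularity

Let $\nu$ be the measure on points $z=(a,s,y)$ whose restriction to arm $a$ is the law of $(S^{(a)},Y^{(a)})$. It has mass two, and we write $\nu\phi=\int\phi\,d\nu$. Let $e(s)$ and $m(s)$ be the conditional means of $a$ and $y$ given $s$ under $\nu$.

The optimal transformation of Wang et al. (2020) is $g_{\rm opt}=m+\lambda(1-e)$, with $\lambda$ determined by $Eg_{\rm opt}(S^{(0)})=EY^{(0)}$. The target is
$${\rm PTE}=E\{g_{\rm opt}(S^{(1)})-g_{\rm opt}(S^{(0)})\}/\Delta .$$
Put $R=\nu\{(a-e)(y-m)\}$ and $H=\nu(a-e)^2\in[0,1/2]$. The constraint gives $\lambda=-R/(1-H)$, so the unexplained effect is $\nu\{a(y-g_{\rm opt})\}=R-\lambda H$. Hence
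$${\rm PTE}=1-\frac{R}{(1-H)\Delta}. \tag{2}$$

For $1\le p<\infty$, let $V_p(e)$ be the supremum of $(\sum_j|e(s_{j+1})-e(s_j)|^p)^{1/p}$ over increasing sequences, and let $V_\infty(e)$ be the oscillation of $e$. When $V_p(e)$ and $V_q(m)$ are finite, we define
$$\sigma=\min\{1,\ 1/p+1/q,\ 2/p\}.$$
The choice $p=q=\infty$ imposes nothing. Continuously differentiable $e$ and $m$ on a compact interval give $\sigma=1$. Our condition for normality is $\sigma>1/2$. It holds if both functions are Hölder of order above $1/4$ on a compact interval. It also holds if $e$ is monotone and $m$ is any bounded measurable function.

## 3. Two Proposed Estimation Methods

We split the sample into four folds of size $N=n/4$. On each fold we use fits obtained from the other three. Estimates of $R$, $H$ and $\Delta$ are averaged over the folds and substituted into (2).

### 3.1 IPW Estimation

Suppose that subject $i$ of a fold carries a measure $Z_i$ on points $z$, of mass $|Z_i|\le1/\epsilon$. In a *thinning at rate $\tau$*, each subject independently contributes one point drawn from $Z_i/|Z_i|$ with probability $\tau|Z_i|$, and otherwise contributes nothing. Sort the points by $s$, breaking ties at random. With $h(z,z')=(a-a')(y-y')/2$ and $\tau=\epsilon/\log N$, set
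$$T^\circ=\frac1{\tau N}\sum_jh(z_{(j)},z_{(j+1)}),\qquad T(Z)=E(T^\circ\mid Z_1,\dots,Z_N).$$

For IPW estimation, let $Z_{1i}$ put mass $\omega_i=1/\hat\pi_{A_i}(X_i)$ at $(A_i,S_i,Y_i)$. When there are no ties,
$$T(Z_1)=\frac{\tau}{2N}\sum_{S_i<S_j}\omega_i\omega_j(A_i-A_j)(Y_i-Y_j)\prod_{l:\,S_i<S_l<S_j}(1-\tau\omega_l).$$
This estimates $R$. The same statistic with $y$ replaced by $a$ estimates $H$, and $N^{-1}\sum_iZ_{1i}\{(2a-1)y\}$ estimates $\Delta$. We call the result $\widehat{\rm PTE}_{\rm IPW}$.

### 3.2 Doubly Robust Estimation

Let $\hat K_a(x)$ be the law of $(a,S^*,\hat\mu_a(S^*,x))$ when $S^*\sim\hat f_a(\cdot\mid x)$. Define
$$Z_{2i}=\omega_i\hat K_{A_i}(X_i),\qquad Z_{3i}=\hat K_0(X_i)+\hat K_1(X_i),$$
and estimate $R$ by
$$\hat R=T(Z_1)-T(Z_2)+T(Z_3).$$
The same combination for $H$ and $\Delta$ gives $\widehat{\rm PTE}_{\rm DR}$. Each $T$ may be approximated by an average of independent thinnings. By (6) below, the added error is negligible if their number grows faster than $\log n$.

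**Theorem 1.** *Let $\rho_n$ be the largest value of $\|\hat\pi-\pi\|\,\delta(\hat K,K)$ over the folds. If $\rho_n=o_p(1)$, then*
$$\widehat{\rm PTE}_{\rm DR}-{\rm PTE}=O_p(n^{-1/2}+b_n+\rho_n),$$
*where $b_n\to0$ for every distribution satisfying (1), and $b_n=O\{(\log n/n)^\sigma\}$. In particular, the estimator is consistent if either fit is consistent.*

For inference we specify what a correct working model means. An estimator is *asymptotically linear* if its error is the sample mean of a fixed, centered, square-integrable function, plus $o_p(n^{-1/2})$.

**(P)** We have $\hat\pi=\pi(\cdot;\hat\alpha)$ and $\pi=\pi(\cdot;\alpha_0)$. The parametric model is differentiable in $L^2(P_X)$ at $\alpha_0$, and $\hat\alpha$ is asymptotically linear.

**(O1)** We have $\hat K=K_{\hat\theta}$ and $K=K_{\theta_0}$ for a finite-dimensional $\theta$. The map $\theta\mapsto(\sqrt{f_\theta},\mu_\theta\sqrt{f_\theta})$ is differentiable in $L^2(P_X\times ds)$ at $\theta_0$, and $\hat\theta$ is asymptotically linear.

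**(O2)** The single-index and varying-coefficient models of Han et al. (2021) hold. That is, with $\vec x=(1,x^\top)^\top$,
$$f_a(s\mid x)=F_a(s,\gamma_a^\top x),\qquad \mu_a(s,x)=M\{\beta_a(s)^\top\vec x\},\qquad s\in[0,1].$$
The unknown $F_a$ is positive and $C^1$, the unknown $\beta_a$ is Lipschitz, and the known link $M$ is $C^2$ with $M'>0$. The covariates are bounded, $E\vec X\vec X^\top$ is nonsingular, $\sup|\mu_a|<B$, and $Y$ is uniformly conditionally sub-Gaussian. Some coordinate of $X$ with a nonzero coefficient in $\gamma_a$ has a conditional density given the others. An asymptotically linear $\hat\gamma_a$ is available, such as the maximum rank correlation estimator under the conditions of Sherman (1993).

Under (O2) we use the three training folds in cyclic order.

1. The first gives $\hat\gamma_a$.
2. The second gives strata, by cutting the line at every $\lceil N^{2/5}\rceil$th order statistic of $\hat\gamma_a^\top X$. Any leftover is merged into the last stratum.
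3. In the third, we use arm $a$ and divide $[0,1]$ into $\lceil N^{1/3}\rceil$ equal bins. We let $\hat f_a(\cdot\mid x)$ be the histogram of $S$ in the stratum of $x$. On each bin, $\hat\beta_a$ solves $\sum_i\vec X_i\{Y_i-M(\beta^\top\vec X_i)\}=0$, summed over that bin.

Fitted means are truncated to $[-B,B]$, and any undefined fit is set arbitrarily.

**Theorem 2.** *Suppose that $\sigma>1/2$. Then $\widehat{\rm PTE}_{\rm DR}$ is asymptotically linear for the PTE, and hence asymptotically normal, in each of the following cases.*

*(i) Condition (P) holds, and $\delta(\hat K,\bar K)=o_p(1)$ for some fixed, possibly incorrect $\bar K$.*

*(ii) Condition (O1) or (O2) holds, and $\|\hat\pi-\bar\pi\|=O_p(n^{-1/2})$ for some fixed, possibly incorrect $\bar\pi$.*

*(iii) The fits are obtained by any method, both are consistent, and $\rho_n=o_p(n^{-1/2})$.*

*Case (iii) includes the case in which both working models are correct. In case (iii),*
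$$\widehat{\rm PTE}_{\rm DR}-{\rm PTE}=n^{-1}\sum_{i=1}^n\mathcal U(D_i)+o_p(n^{-1/2}), \tag{3}$$
*where $\mathcal U$ is the efficient influence function in the nonparametric model, whether or not $\pi$ is known. Writing $\Gamma_a(X)=E\{\Gamma(A,S,Y)\mid A=a,X\}$, it is given by*
$$\mathcal U(D)=\frac{\Gamma(A,S,Y)-\Gamma_A(X)}{\pi_A(X)}+\Gamma_0(X)+\Gamma_1(X)-\nu\Gamma,$$
$$\Gamma(a,s,y)=-\frac{(a-e)(y-m)}{(1-H)\Delta}+(1-{\rm PTE})\left\{\frac{(2a-1)y}{\Delta}-\frac{(a-e)^2}{1-H}\right\}.$$
*Under (P) alone, $\widehat{\rm PTE}_{\rm IPW}$ is asymptotically linear.*

Under (O2), the condition $\sigma>1/2$ is automatic.

## 4. Interval Estimation

An interval can be formed without knowing which model is correct, following Ibragimov & Müller (2010). Divide the data into a fixed number $G\ge2$ of equal groups and recompute the estimator in each. Let $\hat s$ be the standard deviation of the $G$ values.

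In every case of Theorem 2, the group estimates are independent and asymptotically normal with a common variance. By asymptotic linearity, their mean differs from the full-sample estimate by $o_p(n^{-1/2})$. If the limiting variance is positive, then
$$\widehat{\rm PTE}_{\rm DR}\pm t_{G-1,\,0.975}\,\hat s/\sqrt G$$
has asymptotic coverage $95\%$.

## 5. Optimality

We now regard the fits as given, for instance from independent data. Let $\mathcal C(\rho)$ consist of all triples $(P,\hat\pi,\hat K)$ that satisfy (1) and
$$V_p(e)\le B,\qquad V_q(m)\le B,\qquad \Delta\ge1/B,\qquad \|\hat\pi-\pi\|\,\delta(\hat K,K)\le\rho .$$
Estimators may use both the data and the fits. We take $B$ larger than a suitable absolute constant.

**Theorem 3.** *Fix $p,q\in[1,\infty]$. For large $n$, uniformly in $\rho\in[0,1]$,*
$$\inf_{\widetilde{\rm PTE}}\ \sup_{\mathcal C(\rho)}E|\widetilde{\rm PTE}-{\rm PTE}|\ \asymp\ n^{-1/2}+(n\log n)^{-\sigma}+\rho .$$
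*The rate is attained without knowledge of $\rho$. For $\rho=0$, the lower bound already holds in balanced randomized trials.*

Thus confounding adds exactly the product of the two fitting errors to the rate for a trial. If either fit is exact, the other may be arbitrary at no cost in rate.

**Theorem 4.** *Let $p,q<\infty$. If $\sigma>1/2$, then for every $\eta_n\to0$, expansion (3) holds uniformly over the triples in $\mathcal C(\eta_nn^{-1/2})$ with $\|\hat\pi-\pi\|+\delta(\hat K,K)\le\eta_n$. If $\sigma\le1/2$, no estimator satisfies (3) uniformly, even over the triples in $\mathcal C(0)$ with $\hat\pi=\pi=1/2$ and $\delta(\hat K,K)\le1/\log n$.*

## 6. Discussion

We have extended double robustness for the PTE from consistency to inference, and identified the regularity that efficient inference requires.

The method also applies to several markers, because (2) depends on $S$ only through the $\sigma$-field that it generates. Any vector of markers can be coded as a real number by a Borel injection, so the consistency in Theorem 1 holds in every dimension. Suppose that $S\in[0,1]^d$ and that $e$ and $m$ are Hölder of orders $\alpha,\beta\le1$. The Hilbert curve is Hölder of order $1/d$, so sorting along it gives $p=d/\alpha$ and $q=d/\beta$. Cases (i) and (iii) of Theorem 2 therefore cover up to three markers with Lipschitz $e$ and $m$.

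There are limitations. Our results concern the PTE, and not estimation of the curve $g_{\rm opt}$. Our conditional moment bound in (1) neither implies nor follows from the marginal sub-Gaussian assumption of Han et al. (2021). Case (ii) for their OR models uses our fits and the additional conditions in (O2). The estimator in Theorem 3 is tuned using $\sigma$ and is mainly of theoretical interest. We have not studied finite-sample performance.

## Appendix 1. Properties of the statistic

Constants $C$ and $c$ do not depend on $n$. In this appendix $\nu$ is any measure of mass at most $2/\epsilon$ with $E_\nu(y^2\mid a,s)\le B^2$. Its conditional means are $e$ and $m$, and we put $r=E_\nu(ay\mid s)$, $\varphi_\nu=(a-e)(y-m)$ and $\Psi(\nu)=\nu\varphi_\nu$. We use two conventions.

First, we append an independent uniform mark to $s$ and order points lexicographically. Let $\nu(z,z')$ be the mass between two points. The rank $u=\nu\{z':z'<z\}$ then has Lebesgue measure on $[0,|\nu|]$ as its distribution, and $s$ is a nondecreasing function of $u$. So $e,m,r$ are functions of $u$, with no increase in variation.

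Second, all our integrands are affine in each $y$. In Lemmas 1 and 2, and in computing distances, we therefore replace $y$ by a variable in $\{-2B,2B\}$ with the same conditional mean given $(a,s,x)$. Each value then has conditional probability at least $1/4$. Define
$$d^2(\nu,\nu')=\int\frac{(d\nu-d\nu')^2}{d\nu+d\nu'}.$$
Then $d^2\le\|\nu-\nu'\|_1\le Cd$ and $\delta^2(K,K')\asymp\sum_aE\,d^2\{K_a(X),K_a'(X)\}$.

For weights $w_a(x)\in[\epsilon,1/\epsilon]$, write $\nu[w,K]=\sum_aE\{w_a(X)K_a(X)\}$. Let $\kappa$ be a $C^2$ probability density on $[0,\infty)$ with mean $\bar t$ and
$$\int_0^\infty\{t|\kappa'(t)|+t^2|\kappa''(t)|\}\,dt\le C. \tag{4}$$
Define
$$\Phi(\nu)=\iint_{z<z'}h(z,z')\,\kappa\{\nu(z,z')\}\,d\nu\,d\nu .$$
Differentiation under the integral gives the gradient
$$\dot\Phi_\nu(z)=\int h(z,z')\kappa\{\nu(z,z')\}\,d\nu(z')+\iint_{z'<z<z''}h(z',z'')\kappa'\{\nu(z',z'')\}\,d\nu\,d\nu .$$
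By (4), it is affine in $y$ with bounded coefficients.

**Lemma 1.** *With constants that do not depend on $\bar t$,*

*(a) $|\Phi(\nu')-\Phi(\nu)-(\nu'-\nu)\dot\Phi_\nu|\le Cd^2(\nu,\nu')$;*

*(b) $\nu|\dot\Phi_{\nu'}-\dot\Phi_\nu|\le Cd(\nu,\nu')$;*

*(c) $|\Phi(\nu[w',K'])-\Phi(\nu[w,K'])-\Phi(\nu[w',K])+\Phi(\nu[w,K])|\le C\|w'-w\|\,\delta(K,K')$.*

*Proof.* Differentiating again gives a symmetric kernel $\ddot\Phi_\nu(z,\tilde z)$ with three kinds of terms. Either both points are arguments of $h$, or one is and the other lies between the arguments, or both lie between them. With $t=\nu(z,\tilde z)$, this yields
$$|\ddot\Phi_\nu(z,\tilde z)|\le C\Big[\kappa(t)+\int_t^\infty\{|\kappa'(v)|+v|\kappa''(v)|\}\,dv\Big].$$
The right side has a bounded integral in $t$, by (4). The Schur test therefore gives
$$\|\ddot\Phi_\nu\|_{L^2(\nu)\to L^2(\nu)}\le C. \tag{5}$$

For (a), let $\nu_t=(1-t)\nu+t\nu'\ge(1-t)\nu$. If $\nu'\le2\nu$, Taylor's formula and (5) bound the remainder by $C\int(d\nu'-d\nu)^2/d\nu\le3Cd^2$. In general, replace $\nu'$ by $\nu'\wedge2\nu$. This does not increase $d$ and removes mass at most $3d^2$. That mass costs $Cd^2$ because the gradient is bounded.

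For (b), we have $\nu_t\ge\min(t,1-t)(\nu+\nu')$. By (5), the $L^2(\nu_t)$ norm of $\partial_t\dot\Phi_{\nu_t}$ is at most $Cd/\sqrt{\min(t,1-t)}$. Integrate over $t$, using $\nu\wedge\nu'\le\nu_t$. The remaining part of $\nu$ has mass at most $Cd$.

For (c), interpolate linearly and put $\nu_{tv}=\nu[w_t,K_v]$. Then
$$\partial_t\partial_v\Phi(\nu_{tv})=\nu[w'-w,K'-K]\,\dot\Phi_{\nu_{tv}}+\iint\ddot\Phi_{\nu_{tv}}\,d\nu[w'-w,K_v]\,d\nu[w_t,K'-K].$$
The first term is at most $C\|w'-w\|\delta$ in absolute value, by Cauchy–Schwarz. The two signed measures in the second term have densities with respect to $\nu_{tv}$. These are conditional means, given $z$, of $(w'-w)/w_t$ and $d(K'-K)/dK_v$. By Jensen's inequality, their $L^2(\nu_{tv})$ norms are at most $C\|w'-w\|$ and $C\delta/\sqrt{\min(v,1-v)}$. Apply (5) and integrate over $(t,v)\in[0,1]^2$. ∎

**Lemma 2.** *(a) For every $\nu$, $\Phi(\nu)\to\Psi(\nu)$ as $\bar t\to0$. If $V_p(e),V_q(m)\le C$, the error is at most $C\bar t^{\,\min(1,1/p+1/q)}$.*

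*(b) Let $\kappa$ be nonincreasing. For every $\nu$, $\nu|\dot\Phi_\nu-\varphi_\nu|\to0$ as $\bar t\to0$. If $V_p(e),V_q(m)\le C$, this quantity is at most $C\bar t^{\,1/\max(p,q)}$.*

*Proof.* Write $\nabla_te(u)=e(u+t)-e(u)$ on $[0,|\nu|-t]$. Continuity of translation gives $\int(|\nabla_te|+|\nabla_tm|)\,du\to0$ as $t\to0$. Each progression $u,u+t,u+2t,\dots$ has at most $|\nu|/t$ increments. Apply Hölder's inequality to these increments and integrate over $u\in[0,t]$. Under the variation bounds, this gives
$$\int|\nabla_te|\le Ct^{1/p},\qquad\int|\nabla_tm|\le Ct^{1/q},\qquad\int|\nabla_te\,\nabla_tm|\le Ct^{\min(1,1/p+1/q)}.$$

For (a), put $c_0=r-em$, so that $\Psi(\nu)=\int c_0\,du$. Conditioning on ranks gives
$$\Phi(\nu)=\frac12\int_0^{|\nu|}\kappa(t)\int_0^{|\nu|-t}\{c_0(u)+c_0(u+t)+\nabla_te\,\nabla_tm\}\,du\,dt .$$
The terms in $c_0$ give $\Psi(\nu)+O(\bar t)$. The claim follows from the preceding bounds and Jensen's inequality.

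For (b), conditioning on ranks gives
$$\begin{aligned}\dot\Phi_\nu(z)={}&\tfrac12\int\{ay+r(u')-a\,m(u')-y\,e(u')\}\kappa(|u-u'|)\,du'\\&+\tfrac12\iint_{u'<u<u''}\{r(u')+r(u'')-e(u')m(u'')-e(u'')m(u')\}\kappa'(u''-u')\,du'du''.\end{aligned}$$
Integrate out $u''$ in the term $r(u')$ of the second line, and $u'$ in the term $r(u'')$. All terms in $r$ then cancel, apart from a boundary term bounded by $C(\int_u^\infty\kappa+\int_{|\nu|-u}^\infty\kappa)$. This has $L^1$ norm $O(\bar t)$.

Both $\kappa(|u-u'|)/2$ on the line and $-\kappa'(u''-u')$ on $\{u'<u<u''\}$ are probability densities. Under either one, the distance of each argument from $u$ has density $\kappa$. Comparing with $\varphi_\nu=ay-am-ye+em$ gives
$$\nu|\dot\Phi_\nu-\varphi_\nu|\le C\bar t+C\int\kappa(t)\int(|\nabla_te|+|\nabla_tm|)\,du\,dt ,$$
which proves (b). ∎

**Lemma 3.** *Let $Z_1,\dots,Z_N$ be independent and identically distributed with mean $\nu$ and masses at most $1/\epsilon$. Take $\kappa(t)=(N-1)\tau(1-\tau t)_+^{N-2}$. For large $N$, this kernel satisfies (4), has $\bar t=1/(\tau N)$, and*
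$$E\Big\{T(Z)-\Phi(\nu)-N^{-1}\sum_i(Z_i-\nu)\dot\Phi_\nu\Big\}^2\le C\tau/N .$$

*Proof.* The kernel is a rescaled beta density that is decreasing and convex. Integration by parts shows that the integral in (4) equals 3.

Let $W_i$ be the contribution of subject $i$, with $W_i=\emptyset$ if there is none. Off $\emptyset$ its law is $\tau\nu$. Two points are adjacent when none of the other $N-2$ subjects contributes between them, so $ET^\circ=\Phi(\nu)$. Differentiating this identity in $\nu$ gives
$$E(T^\circ\mid W_1=z)-E(T^\circ\mid W_1=\emptyset)=\dot\Phi_\nu(z)/(\tau N).$$
Hence the first-order Hoeffding projection of $T(Z)$ is the stated average.

Deleting one point changes at most three terms of $T^\circ$. Given the positions of all points, these terms have bounded second moments. Each subject contributes with probability at most $\tau/\epsilon$, so the Efron–Stein inequality gives
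$${\rm var}(T^\circ)\le C/(\tau N). \tag{6}$$

For centered $\phi$, we have $E\{\phi(W_i)\mid Z_i\}=\phi(\emptyset)+\tau Z_i\{\phi-\phi(\emptyset)\}$. By Cauchy–Schwarz and $P(W_i=\emptyset)\ge1/2$, its variance is at most
$$(\tau/\epsilon)E\{\phi(W_i)-\phi(\emptyset)\}^2\le(3\tau/\epsilon)E\phi^2(W_i).$$
Conditioning on the $Z_i$ applies this operator in each coordinate. It preserves orthogonality of the Hoeffding components and multiplies the variance of a component of order $j$ by at most $(3\tau/\epsilon)^j$. By (6), the components of order at least two have total variance at most $C\tau/N$. ∎

## Appendix 2. Double robustness, asymptotic normality and efficiency

Here $\nu=\nu[1,K]$ is again the true measure. We give the argument for $R$. For $H$, replace $y$ by $a$, $m$ by $e$ and $q$ by $p$. This increases $\delta$ by at most a constant factor and accounts for the term $2/p$ in $\sigma$. For $\Delta$, use the linear functional $\nu\mapsto\nu\{(2a-1)y\}$, for which the conclusions of the three lemmas are immediate.

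### Proof of Theorem 1

Fix a fold, condition on its training data, and put $\hat w=\pi/\hat\pi$. The means of the three measures are
$$\nu_1=\nu[\hat w,K],\qquad\nu_2=\nu[\hat w,\hat K],\qquad\nu_3=\nu[1,\hat K].$$
Lemma 3 gives
$$\hat R=\Phi(\nu_1)-\Phi(\nu_2)+\Phi(\nu_3)+L_1-L_2+L_3+o_p(n^{-1/2}), \tag{7}$$
where $L_j=N^{-1}\sum_i(Z_{ji}-\nu_j)\dot\Phi_{\nu_j}=O_p(n^{-1/2})$. By Lemma 1(c), the first three terms sum to $\Phi(\nu)+O(\rho_n)$. By Lemma 2(a), $\Phi(\nu)-R=O(b_n)$. That lemma is applied only to the true measure. The theorem follows from (2). ∎

### Proof of Theorem 2

Since $\sigma>1/2$, we have $\Phi(\nu)=R+o(n^{-1/2})$. In each case the fits converge to limits $(\bar\pi,\bar K)$; under (O2) this is shown in Appendix 3. Let bars denote quantities formed from these limits.

*The terms $L_j$.* We have $\|\nu_j-\bar\nu_j\|_1\to0$ in probability. Lemmas 1(b) and 2(b) give $\dot\Phi_{\nu_j}\to\varphi_{\bar\nu_j}$ in $L^1(\bar\nu_j)$. Both values of the two-valued $y$ have conditional probability at least $1/4$. So the bounded coefficients of $1$ and $y$ converge separately in $L^2(\bar\nu_j)$. Together with (1) and convergence of the fits, this shows that
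$$E\big(Z_{ji}\dot\Phi_{\nu_j}-\bar Z_{ji}\varphi_{\bar\nu_j}\big)^2\to0$$
in probability, conditionally on the training data. Chebyshev's inequality yields
$$L_j=N^{-1}\sum_i(\bar Z_{ji}-\bar\nu_j)\varphi_{\bar\nu_j}+o_p(n^{-1/2}). \tag{8}$$

It remains to linearize $Q=\Phi(\nu_1)-\Phi(\nu_2)+\Phi(\nu_3)-\Phi(\nu)$ in the training folds. Each fold takes each role once, so averaging over folds then gives asymptotic linearity.

*Case (i).* Lemma 1(c) allows us to replace $\hat K$ by $\bar K$ in $Q$, at cost $C\|\hat w-1\|\delta(\hat K,\bar K)=o_p(n^{-1/2})$. For $K'=K$ or $\bar K$, we have $d(\nu[\hat w,K'],\nu[1,K'])\le C\|\hat w-1\|$. Lemmas 1(a) and 2(b) then give
$$\Phi(\nu[\hat w,K'])-\Phi(\nu[1,K'])=\nu[\hat w-1,K']\,\varphi_{\nu[1,K']}+o_p(n^{-1/2}).$$
By (P), $\hat w_a-1=-\dot\pi_a^\top(\hat\alpha-\alpha_0)/\pi_a+o_p(n^{-1/2})$ in $L^2$. So $Q$ is asymptotically linear. The same argument with only $K'=K$ and $L_1$ treats the IPW estimator.

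*Case (ii).* Lemma 1(c) allows us to replace $\hat w$ by $\bar w=\pi/\bar\pi$, at cost $o_p(n^{-1/2})$. It then suffices to show, for $w=1$ and $w=\bar w$, that
$$\Phi(\nu[w,\hat K])-\Phi(\nu[w,K])\quad\text{is asymptotically linear in the training folds.} \tag{9}$$
Under (O1), $\delta(\hat K,K)=O_p(n^{-1/2})$. By Lemma 1(a), the difference in (9) is $\nu[w,\hat K-K]\dot\Phi_{\nu[w,K]}+O_p(n^{-1})$. The products $f_\theta$ and $\mu_\theta f_\theta$ are differentiable in $L^1$, with derivatives that vanish where $f=0$. Lemma 2(b) and bounded convergence therefore make the difference a fixed linear function of $\hat\theta-\theta_0$, plus $o_p(n^{-1/2})$. Appendix 3 proves (9) under (O2).

*Case (iii).* Lemma 1(c) gives $Q=o_p(n^{-1/2})$, and all three $\bar\nu_j$ equal $\nu$. Equations (7) and (8) and the delta method give (3).

To identify the efficiency bound, let $\nu'$ have conditional means $e'$ and $m'$. Then
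$$\Psi(\nu')-\Psi(\nu)-(\nu'-\nu)\varphi_\nu=-\nu'\{(e'-e)(m'-m)\}.$$
The right side is of second order along submodels with bounded scores. Thus the PTE has the same pathwise derivative as the sum of counterfactual means $\nu\Gamma$, with $\Gamma$ held fixed. The efficient influence function of a counterfactual mean is the augmented IPW function, whether or not the PS is known (Robins et al., 1994; Hahn, 1998). This gives $\mathcal U$. ∎

## Appendix 3. The semi-nonparametric outcome model

We prove (9) and $\delta(\hat K,K)=o_p(1)$ under (O2). Fix an arm and drop its subscript. Put $U=\gamma^\top X$, let $b\asymp n^{-1/3}$ be the bin width, and set $\eta=b\sqrt{\log n}$.

Write $c(X)$ for the stratum, $N_c$ for its number of arm-$a$ subjects in the third training fold, and $\ell_c$ for its length within the bounded range of $\hat\gamma^\top X$. Binomial tail bounds give, uniformly in $c$ and with probability tending to one,
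$$P(c)\asymp n^{-3/5},\qquad N_c=\{1+o(1)\}NP(c,A=a).$$
In particular, $\sum_cP(c)\ell_c=O_p(n^{-3/5})$.

**Step 1: conditioning on strata.** For every bounded $v$,
$$E\{v(X)\mid c(X)\}\to E\{v(X)\mid U\}\quad\text{in }L^2,\text{ in probability.} \tag{10}$$
To prove this, let $\bar v(U)=E\{v(X)\mid U\}$. The image of the signed measure $\{v-\bar v(U)\}\,dP_X$ under $x\mapsto\tilde\gamma^\top x$ is zero at $\tilde\gamma=\gamma$. It is also continuous in total variation there. Indeed, we may condition on the other coordinates of $X$ and use continuity of translations and dilations in $L^1$. Hence $E\{v-\bar v(U)\mid c(X)\}\to0$.

Next, $E\{\bar v(U)\mid c(X)\}\to\bar v(U)$ for Lipschitz $\bar v$, because $\sum_cP(c)\ell_c+|\hat\gamma-\gamma|\to0$. Approximation in $L^1$ extends this to bounded $\bar v$, proving (10).

**Step 2: the density.** Let $\psi(s,x)$ be bounded and uniformly Lipschitz in $s$, and put
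$$D_\psi(s)=E_X\big[\psi(s,X)\{\hat f(s\mid X)-f(s\mid X)\}\big].$$
Condition on the first two training folds and on the arm and stratum labels of the third. The surrogates in stratum $c$ are independent with density $f_c(s)=E\{f(s\mid X)\mid c,A=a\}$. Uniformly over $s$ and $x\in c$, Taylor expansion gives
$$f_c(s)-f(s\mid x)=\partial_2F(s,\gamma^\top x)(\hat\gamma-\gamma)^\top\{x-E(X\mid c,A=a)\}+O(\ell_c)+o(|\hat\gamma-\gamma|). \tag{11}$$
The histogram has as its mean the bin average of $f_c$, and has variance at most $C/(N_cb)$. Different strata are independent. Therefore
$$E_X\int(\hat f-f)^2\,ds=O_p(n^{-1/15}),\qquad\int D_\psi^2\,ds=O_p(n^{-2/3}). \tag{12}$$

We claim that $\int D_\psi\,ds$ is asymptotically linear. Bin averaging is an orthogonal projection, so it changes the integral of a product of two Lipschitz functions by $O(b^2)$. By (10) and (11), the conditional mean of $\int D_\psi\,ds$ is thus a fixed linear function of $\hat\gamma-\gamma$, plus $o_p(n^{-1/2})$.

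Its centered part is the centered version of
$$\sum_c\frac{P(c)}{N_c}\sum_{i\in c,\,A_i=a}\psi_c(S_i),$$
where $\psi_c$ is the bin average of $E\{\psi(s,X)\mid c\}$. Put $\psi^*(s,U)=E\{\psi(s,X)\mid U\}$ and compare this with
$$N^{-1}\sum_i\frac{I(A_i=a)}{P(A=a\mid U_i)}\Big\{\psi^*(S_i,U_i)-\int\psi^*(s,U_i)F(s,U_i)\,ds\Big\}.$$
Both are sums of conditionally independent, centered terms. By (10), their difference has conditional variance $o_p(n^{-1})$. This proves the claim.

**Step 3: the varying coefficient.** The matrix
$$\Sigma(s)=E\big[\pi_a(X)f(s\mid X)M'\{\beta(s)^\top\vec X\}\vec X\vec X^\top\big]$$
is Lipschitz and uniformly positive definite. Let $\bar\beta(s)$ be the bin average of $\beta$, and define
$$\xi(s)=(Nb)^{-1}\sum_iI\{A_i=a,\ S_i\in{\rm bin}(s)\}\,\vec X_i\{Y_i-\mu(S_i,X_i)\}.$$
Bernstein's inequality gives the following, uniformly over bins. First, $\xi=O_p(\eta)$. Second, the estimating function divided by $Nb$ equals $\xi+O_p(\eta^2)$ at $\bar\beta$. The first-order term in $\beta(S_i)-\bar\beta$ has mean $O(b^2)$ and fluctuation $O_p(b\eta)$. Third, within distance $C\eta$ of $\bar\beta$, its derivative is $-\Sigma(s)+O_p(\eta)$.

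The estimating function is the gradient of a concave function. With probability tending to one it therefore has a unique root, and
$$\hat\beta(s)=\bar\beta(s)+\Sigma(s)^{-1}\xi(s)+O_p(\eta^2) \tag{13}$$
uniformly in $s$. On this event truncation of $\hat\mu$ is eventually inactive. Since $f$ is bounded below, (12) and (13) give $\delta(\hat K,K)=o_p(1)$.

**Step 4: the functional.** Put $v(s)=E\{w(X)M'\vec Xf(s\mid X)\}$, with $M'$ evaluated at $\beta(s)^\top\vec X$. This function is Lipschitz. In arm $a$, the signed measure $\nu[w,\hat K-K]$ has $s$-density $D_w$. Its $y$-weighted density is
$$D_{w\mu}+(\hat\beta-\beta)^\top(v+D_{wM'\vec x})+O_p(\eta^2)E_X\hat f(s\mid X).$$
By (12) and (13), both have $L^2$ norm $O_p(\eta)$. The density of $\nu[w,K]$ is bounded below, so the chi-square divergence of $\nu[w,\hat K]$ from $\nu[w,K]$ is $O_p(\eta^2)=o_p(n^{-1/2})$.

The conditional means under $\nu[w,K]$ are Lipschitz. Lemma 2(b) therefore bounds the $L^2$ distance between $\dot\Phi$ and $\varphi$ at this measure by $C(\log n/n)^{1/2}$. By Lemma 1(a) and Cauchy–Schwarz, the difference in (9) equals $\nu[w,\hat K-K]\varphi_{\nu[w,K]}+o_p(n^{-1/2})$.

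In arm $a$, write $\varphi_{\nu[w,K]}=\varphi_0(s)+y\varphi_1(s)$, with Lipschitz coefficients. That arm contributes
$$\int D_{w(\varphi_0+\mu\varphi_1)}\,ds+\int\varphi_1v^\top(\hat\beta-\beta)\,ds+O_p(\eta^2).$$
Step 2 linearizes the first integral. By (13) and $\int\varphi_1v^\top(\bar\beta-\beta)\,ds=O(b^2)$, the second equals
$$N^{-1}\sum_iI(A_i=a)\,(\varphi_1v^\top\Sigma^{-1})(S_i)\,\vec X_i\{Y_i-\mu(S_i,X_i)\}+o_p(n^{-1/2}).$$
This proves (9). ∎

## Appendix 4. Optimality

### Upper bound in Theorem 3

We keep the three artificial trials and change the kernel. Let $\ell_j(x)=e^{-x/2}\sum_{i=0}^j\binom ji(-x)^i/i!$ be the Laguerre functions. They are orthonormal on $[0,\infty)$ and satisfy
$$x\ell_j=(2j+1)\ell_j-(j+1)\ell_{j+1}-j\ell_{j-1},\qquad 2x\ell_j'=(j+1)\ell_{j+1}-\ell_j-j\ell_{j-1}.$$
For an integer $J\ge1$, put $c_j=(J-j)_+^2$ and $\psi=\sum_{j\ge0}c_j\ell_j/\|c\|_2$. Here $\|c\|_2^2\asymp J^5$. The function $\psi^2$ is a probability density, and the first recurrence shows that its mean is
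$$\sum_j(j+1)(c_j-c_{j+1})^2/\|c\|_2^2\le C/J .$$

By the second recurrence, the operator $\mathcal D=x\,d/dx$ maps the coefficients $c_j$ to $\{j(c_{j-1}-c_{j+1})-c_j-c_{j+1}\}/2$. The $c_j$ are $O(J^2)$, with first differences $O(J)$ and second differences $O(1)$. Applying this map once or twice therefore gives $O(J)$ nonzero coefficients of size $O(J^2)$. Hence $\mathcal D\psi$ and $\mathcal D^2\psi$ are bounded in $L^2$. By the product rule and Cauchy–Schwarz, $\psi^2$ satisfies (4) uniformly in $J$, and so do its rescalings.

Write $\psi^2(x)=e^{-x}\sum_{l=1}^{2J-1}a_lx^{l-1}/(l-1)!$. Since $\binom{i+i'}{i}\le2^{i+i'}$,
$$\sum_l|a_l|\le\Big(\sum_jc_j3^j\Big)^2\Big/\|c\|_2^2\le9^J .$$

Draw $n'\sim{\rm Poisson}(n/2)$ and thin the first $n'$ subjects at rate $\epsilon$. If $n'>n$, report zero. This event is exponentially unlikely, so by Cauchy–Schwarz we may analyze the procedure with an unlimited supply of subjects. The points from $Z_j$ form a Poisson process of intensity $\Lambda\nu_j$, where $\Lambda=\epsilon n/2$. Replace $T$ by
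$$\tilde T=\Lambda^{-1}\sum_la_l\sum_ih(z_{(i)},z_{(i+l)}).$$
The number of points between two given points is Poisson. The Mecke formula therefore gives $E\tilde T=\Phi(\nu_j)$ with $\kappa(t)=\Lambda\psi^2(\Lambda t)$, for which $\bar t\le C/(nJ)$.

The Poisson Poincaré inequality (Last & Penrose, 2017, Theorem 18.7) bounds the variance by the integral, against the intensity, of the expected squared change from adding one point. Adding a point changes at most $2l+1$ terms at lag $l$. So the standard deviation of $\tilde T$ is at most $CJ9^Jn^{-1/2}$.

By Lemmas 1(c) and 2(a), the three-term estimates of $R$ and $H$ have mean absolute error at most
$$C\{J9^Jn^{-1/2}+(nJ)^{-\sigma}+\rho\}.$$
Take $J=\max\{1,\lfloor(1/2-\sigma)\log n/3\rfloor\}$. Since $\log9<3$, this is the claimed order. The augmented estimate of $\Delta$ has error at most $C(n^{-1/2}+\rho)$. Truncating $\hat H$ to $[0,1/2]$ and $\hat\Delta$ to $[1/B,\infty)$, and using (2), completes the proof. ∎

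### Lower bound in Theorem 3

We use the usual testing argument. Suppose the PTE concentrates near two separated values under two priors, and the mixture laws have total variation distance bounded away from one. Then the minimax risk is at least a constant times the separation.

**The terms $n^{-1/2}$ and $\rho$.** Let the fits describe the following law. The covariate $X$ is uniform on $[0,1]$ and independent of the rest, and $\pi=1/2$. The surrogate is binary with $P(S=1\mid A=a)=(1+2a)/4$, and $Y\in\{-1,1\}$ has conditional mean $S/2$. Adding $t$ to the treated counterfactual mean at both values of $S$ gives
$${\rm PTE}=1-\frac{3t}{5(1/4+t)}.$$
A constant shift $t=n^{-1/2}$, with the PS unchanged, gives the first term.

For the term $\rho$, divide $[0,1]$ into $n^3$ equal intervals. Let $\zeta(x)$ take opposite signs on the two halves of each interval, with independent fair signs across intervals. Set
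$$\pi_1(x)=\frac{1+\eta\zeta(x)}2,\qquad\mu_1(s,x)=\frac s2+\frac{\zeta(x)}{4\{1+\eta\zeta(x)\}},\qquad\eta=c\rho .$$
For small $c$, these laws belong to $\mathcal C(\rho)$ and have $t=-\eta/\{4(1-\eta^2)\}$. The likelihood of one observation is affine in $\zeta$ and averages to the fitted law. With probability at least $1-1/n$, all observations lie in distinct intervals. The mixture is therefore within $1/n$ of the fitted product law.

**A family of trials.** Write $\alpha=2A-1$, let $Y\in\{-1,1\}$, and let $X$ be independent of the rest. We specify an unnormalized law with $k$ cells. Cell $i$ has two surrogate values, indexed by $\varsigma=\pm1$, and gives $(\varsigma,\alpha,y)$ the mass
$$\{W_i+\varsigma(\alpha u_i+yv_i)\}/8,\qquad W_i\ge1,\quad|u_i|\le u_0=k^{-1/p}/4,\quad|v_i|\le v_0=k^{-1/q}/4 .$$
Add three further surrogate values. The first has mass $k/2$ at $(\alpha,y)=(1,1)$, the second has mass $k/2$ at $(-1,-1)$, and the third has mass $k/2$ at each of these pairs.

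After normalization, $\pi=1/2$ exactly, and we take $\hat\pi=\pi$. In the cells, $e=(1+\varsigma u_i/W_i)/2$ and $m=\varsigma v_i/W_i$. So $V_p(e)$ and $V_q(m)$ are bounded by an absolute constant. With $\langle\cdot\rangle$ denoting the average over cells, direct calculation gives $\Delta=4/(\langle W\rangle+2)$ and
$$1-{\rm PTE}=\frac{(1-\langle uv/W\rangle)(\langle W\rangle+2)}{2(\langle W\rangle+3+\langle u^2/W\rangle)}. \tag{14}$$

Consider the Poisson process whose intensity is $\lambda=n/k$ times the unnormalized law. Its total intensity is at least $3n$, so with probability tending to one it yields $n$ independent observations from the normalized law. It thus suffices, up to $o(1)$, to bound distances between Poisson mixtures. In these mixtures the cells are independent.

**The term $(n\log n)^{-\sigma}$.** We may assume $\sigma<1/2$. Put $J=\lceil2\log n\rceil$, $k=40nJ$ and $(u_i,v_i)=(u_0,v_0)$. With $\mathsf T_J$ the Chebyshev polynomial, define
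$$\Pi(w)=(w-1)(w-2)(w-3)\,\mathsf T_J\{1-2(w-4)/J^2\}.$$
Give each root $w$ the signed weight $\varrho(w)=1/\Pi'(w)$. The partial fraction expansion of $1/\Pi$ shows that
$$\sum_w\varrho(w)w^j=0\quad(0\le j\le J+1),\qquad\sum_w\frac{\varrho(w)}w=-\frac1{\Pi(0)}\ge\frac1{6\cosh4}.$$
At the roots $1,2,3$, the Chebyshev factor lies in $[1,\cosh4]$. The other roots are
$$w_j=4+J^2\sin^2\{(2j-1)\pi/(4J)\}\asymp j^2,\qquad 1\le j\le J.$$
At $w_j$, the derivative of the Chebyshev factor has absolute value at least $2/(\pi j)$. So $|\varrho(w_j)|\le Cj^{-5}$ and $c\le\sum|\varrho|\le\sum w|\varrho|\le C$.

Normalize the positive and negative parts of $\varrho$ to obtain two priors on $[1,J^2+4]$. Their first $J$ moments agree, their common mean is at most an absolute constant, and their means of $1/W$ differ by at least $c$.

Draw the $W_i$ independently from either prior. The averages $\langle W\rangle$ and $\langle1/W\rangle$ fluctuate by $O_p(J^2k^{-1/2})=o_p(k^{-\sigma})$. In particular, $\Delta\ge1/B$ with probability tending to one. By (14), the two limiting values of the PTE differ by at least $cu_0(u_0+v_0)\asymp k^{-\sigma}$.

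In one cell, an ordered list of $j$ points has probability $e^{-\lambda W}\lambda^j/j!$ times the product of their masses. Expand in powers of $\lambda$. The coefficient of $\lambda^l$ is a polynomial in $W$ of degree at most $l$. Its absolute values sum, over all lists, to at most $(2W)^l/l!$. The terms with $l\le J$ agree under the two priors. The total variation distance for all cells is thus at most
$$k\sum_{l>J}\frac{\{2\lambda(J^2+4)\}^l}{l!}\le Cke^{-J}\to0 .$$
This proves the remaining term. ∎

### Proof of Theorem 4

Let $\sigma>1/2$. For finite $p$ and $q$, both bounds in Lemma 2 are uniform over the class. All other bounds used in case (iii) of Theorem 2 depend only on $\epsilon$, $B$ and the fitting errors. Hence (3) holds uniformly.

Now let $\sigma\le1/2$. Decreasing $p$ and $q$ shrinks the class, so we may assume $\sigma=1/2$. Use the family above with $W_i=1$ and $\lambda=n/k$ tending to a small positive constant. Let $\hat K$ correspond to $u_i=v_i=0$, so that $\delta\le C(u_0+v_0)\le1/\log n$ for large $n$.

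Take independent fair signs $\zeta_i$. If $p\le q$, compare $(u_i,v_i)=\zeta_i(u_0,v_0)$ with $\zeta_i(u_0,-v_0)$. If $p>q$, compare $\zeta_i(u_0,0)$ with $(0,0)$. By (14), the PTE is constant under each prior, and the two values differ by at least $ck^{-1/2}=c(\lambda/n)^{1/2}$.

Given $j$ points in a cell, the density of their labels relative to the uniform law is
$$E_\zeta\prod_{l=1}^j\{1+\varsigma_l(\alpha_lu+y_lv)\}\ge2^{-j}.$$
The two mixture densities agree for $j\le1$. For $j\ge2$, every monomial in their difference is divisible by $u_0v_0$ in the first comparison and by $u_0^2$ in the second. The difference is therefore at most $Cj^22^jk^{-1/2}$. The chi-square divergence per cell is at most
$$\frac Ck\sum_{j\ge2}\frac{j^4(8\lambda)^j}{j!}\le\frac{C\lambda^2}k .$$
Consequently the two sample mixtures are within $C\lambda+o(1)$ in total variation.

On this family $\mathcal U$ is uniformly bounded. Suppose that an estimator satisfied (3) uniformly. By the central limit theorem, under each prior it would fall on the correct side of the midpoint of the two values with probability at least $1/2+c\sqrt\lambda-o(1)$. The total variation distance would then be at least $2c\sqrt\lambda-o(1)$. This is a contradiction for small $\lambda$. ∎
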